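# On the Identifiability of Nonlinear ICA with Independent Influences: Every Ambiguity Is Pairwise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) seeks independent sources given the distribution of a nonlinear mixture, which is possible only under further constraints. Zheng, Ng and Zhang (2022) proposed two such constraints without an identifiability theorem: the influence of a source does not depend on the other sources, and the Jacobian determinant factorizes over the sources. We ask whether, under these constraints, many sources can jointly create an ambiguity that no two of them create. We prove that they cannot. Two smooth models with $n$ sources and full support on $\mathbb R^n$ have the same distribution if and only if they are joined by at most $n(n-1)/2$ explicit moves, each acting on two sources. The bound is sharp. This gives a necessary and sufficient condition for identifiability that uses no auxiliary variables, sparsity or genericity. Without the determinant constraint, the reduction to pairs fails for three sources.

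## 1 Introduction

In nonlinear ICA one observes $x=f(s)$, where $f$ is invertible and the coordinates of $s$ are independent, and tries to recover $s$. For linear $f$, the Darmois–Skitovich theorem describes every failure of identifiability: Gaussian sources can be rotated among themselves (Comon, 1994). For unrestricted $f$, spurious solutions always exist (Hyvärinen and Pajunen, 1999).

One remedy is to observe an auxiliary variable (Hyvärinen et al., 2019). Another is to constrain the mixing function, for instance through orthogonality (Gresele et al., 2021) or sparsity of its Jacobian (Zheng et al., 2022; Zheng and Zhang, 2023). Besides sparsity, Zheng et al. (2022, Sec. 4) suggest *independent influences*, under which $\partial f/\partial s_i$ is unaffected by the other sources, together with a *factorizable Jacobian determinant*. They leave the theory of these constraints open.

Read literally, the first constraint says that $f$ is a sum of $n$ curves. Lachapelle et al. (2023) and Matthes et al. (2026) identify such additive decoders using second derivatives that leave the tangent space of the data manifold. That mechanism is unavailable when there are as many observations as sources. With two sources, the two constraints lead to the bivariate additive noise model, whose reversible cases were listed by Zhang and Hyvärinen (2009). Some of those cases are not Gaussian.

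In this work we ask whether larger systems have ambiguities of their own. In linear ICA they do not, because an orthogonal matrix is a product of plane rotations and sign changes. No such group argument applies here, since a composition of additive maps is rarely additive. We nevertheless prove that every ambiguity is a composition of at most $\binom n2$ two-source moves, with all intermediate models satisfying both constraints (Thm. 1). Identifiability can therefore be decided one pair of sources at a time (Cor. 1). For $n=2$ this is essentially the result of Zhang and Hyvärinen. To our knowledge, no classification was known for $n\ge3$. We also show that the determinant constraint cannot be dropped (Prop. 2).

The proof starts from the observation that the graph of the log-density is a sum of curves. Hypersurfaces with two such representations were studied by Lie, Wirtinger and Little (1983) through the converse of Abel's theorem; see Pereira and Pirio (2015). Gyotoku (2026) recently applied planar web geometry to independence-preserving maps of two variables. In our setting, the converse of Abel's theorem produces a curve made of lines and conics. We show that these form a directed acyclic network, from which the moves can be read off. The form of the conclusion follows the transformational characterizations of equivalent graphs by Chickering (1995) and Ghassami et al. (2020).

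## 2 Preliminaries

A *model* is a data-generating process

$$p_s(s)=\prod_{i=1}^n p_i(s_i),\qquad x=f(s), \tag{1}$$

where each $p_i$ is a positive $C^\infty$ density on $\mathbb R$ and $f$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$.

**Notations.** We write $p$ for the density of $x$ and $\ell_i=\log p_i$. An estimated model has mixing function $\hat f$ and sources $t$, and $h=\hat f^{-1}\circ f$. A *trivial transformation* is a permutation composed with a component-wise diffeomorphism. A function is *additive in $s$* if it is a sum of functions of single coordinates $s_i$.

**Definition 1.** A model has *independent influences* if each $\partial f/\partial s_i$ depends only on $s_i$. Equivalently, $f(s)=\sum_i\gamma_i(s_i)$ for curves $\gamma_i:\mathbb R\to\mathbb R^n$.

**Definition 2.** A model has a *factorizable determinant* if $\det J_f(s)=\prod_i y_i(s_i)$ for some functions $y_i$.

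A model with both properties is *admissible*. It is *identifiable* if $h$ is trivial for every admissible model with the same $p$.

## 3 Identifiability with Independent Influences

### 3.1 Admissible Models and Two-Source Moves

We begin by describing the admissible class. The proof is in Appx. A.1.

**Proposition 1.** *A model is admissible if and only if, after a trivial transformation,*

$$f(s)=f(0)+J_f(0)\,z,\qquad z_k=s_k+\sum_{i<k}\phi_{ki}(s_i). \tag{2}$$

The class thus contains linear ICA and has $\binom n2$ further free functions. We say that the sources are in *natural scale* when $\det J_f$ is constant, as in (2). This fixes each source up to an affine map, and we use natural scale from now on. Define the *lifted curve* of a source by $\Gamma_i=(\gamma_i,\ell_i):\mathbb R\to\mathbb R^{n+1}$. Then

$$(x,\log p(x))=\sum_i\Gamma_i(s_i)+\text{const}. \tag{3}$$

**Definition 3.** An *elementary map* is one of the following diffeomorphisms $(s_1,s_2)\mapsto(t_1,t_2)$ of $\mathbb R^2$. Each comes with a triple $H$ of functions. In the last two, $X,Y>0$ are auxiliary coordinates.

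- **Rotation.** The map is a rotation whose angle is not a multiple of $\pi/2$, and $H=(s_1,s_2,s_1^2+s_2^2)$.
- **Gamma type.** For $b,c\ge0$ with $b+c>0$, and $d>0$,
$$(e^{s_1},e^{s_2})=(X,\;Y(c+dX)),\qquad (e^{t_1},e^{t_2})=(Y,\;X(b+dY)),$$
and $H=(\log X,\ \log Y,\ bX+cY+dXY)$.
- **Beta type.** For $a,b,c,d\ge0$, at most one of them zero, with $ad\ne bc$,
$$(e^{s_1},e^{s_2})=\Big(X,\;Y\frac{c+dX}{a+bX}\Big),\qquad (e^{t_1},e^{t_2})=\Big(Y,\;X\frac{b+dY}{a+cY}\Big),$$
and $H=(\log X,\ \log Y,\ \log(a+bX+cY+dXY))$.

Elementary maps preserve area, and their inverses are elementary. Each $H$ is additive both in $s$ and in $t$. For the last two types, this follows from

$$bX+cY+dXY=be^{s_1}+e^{s_2},\qquad a+bX+cY+dXY=(a+be^{s_1})(1+e^{s_2})$$

and the symmetric identities in $t$. Up to parametrization, these maps are the reversals of additive noise models found by Zhang and Hyvärinen (2009).

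**Definition 4.** A pair of sources $(s_i,s_k)$ is *exceptional* if, after an affine change of each, $\Gamma_i(s_i)+\Gamma_k(s_k)$ is an affine function of $H(s_i,s_k)$ for some elementary map. A *move* replaces such a pair by its image under that map and keeps the other sources.

After a move, the determinant is still constant and (3) is still additive. The new sources are therefore independent, and they define an admissible model with the same $p$.

For example, let $x=s$, with $e^{s_1}$ and $e^{s_2}$ standard exponential. A gamma move gives the new sources $s_2-s_1$ and $\log(e^{s_1}+e^{s_2})$, which is the independence property characterized by Lukacs (1955). So a linear mixture of non-Gaussian sources can have a nonlinear competitor.

### 3.2 Reducing All Indeterminacy to Pairs

Our main result says that moves account for every spurious solution. It is proved in Appx. A.2.

**Theorem 1.** *Consider a true and an estimated model of the form (1), each satisfying:*

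*i. (Independent Influences) Every column of the Jacobian depends only on its own source.*

*ii. (Factorizable Determinant) The Jacobian determinant is a product of functions of single sources.*

*Then the two models generate the same distribution if and only if one is obtained from the other by trivial transformations and at most $\binom n2$ moves. For every $n$, some pairs of models require $\binom n2$ moves.*

No assumption links the estimate to the truth, and no exceptional set of models is excluded. The theorem yields an exact criterion, proved in Appx. A.3.

**Corollary 1.** *An admissible model is identifiable if and only if it has no exceptional pair. Moreover, a source $s_i$ is recovered by every admissible model with the same distribution, up to an affine map in natural scale, unless some affine change of $s_i$ puts $\ell_i$ in the span of one of*

$$\{1,s,s^2\},\qquad\{1,s,e^s,\log(1+e^s)\},\qquad\{1,s,\log(1+e^s),\log(1+ce^s)\}\quad(c>0).$$

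### 3.3 When Only Rotation Indeterminacy Remains

The sources in a move of gamma or beta type have an exponential tail. With lighter tails, only rotations remain. Part (b) below covers the Gaussian sources and volume-preserving maps considered by Zheng et al. (2022).

**Corollary 2.** *Consider an admissible model.*

*(a) If $\mathbb E\,e^{\theta\cdot x}<\infty$ for all $\theta$, then the only nontrivial indeterminacy is an orthogonal transformation of the standardized Gaussian sources whose curves $\gamma_i$ are affine.*

*(b) If $f$ is volume-preserving and the sources are Gaussian with variances $\sigma_i^2$, then the model is identifiable if and only if there are no $i\ne k$ for which $\sigma_i^2\gamma_i''$ and $\sigma_k^2\gamma_k''$ are the same constant vector.*

## 4 Independent Influences Without a Factorizable Determinant

One might expect additivity alone to force the reduction to pairs. Time reversal of a Markov chain shows that it does not.

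Index three states modulo 3. Let $s_1,s_2,s_3$ be independent standard logistic variables, and define transition probabilities $w_{i,i+1}=1/(1+e^{-s_i})$ and $w_{i,i-1}=1-w_{i,i+1}$. Observe

$$x_i=\log(w_{i,i+1}w_{i+1,i})-\tfrac23\log(w_{12}w_{23}w_{31}). \tag{4}$$

**Proposition 2.** *Equation (4) defines a model with independent influences. Another model with independent influences has the same distribution and a nontrivial $h$. However, every transformation of just two sources that preserves independent influences is trivial.*

The second set of sources describes the reversed chain. Their independence is Sabot's lemma on Dirichlet environments (Sabot and Tournier, 2011). The proof is in Appx. A.4.

## 5 Discussion and Conclusion

**Assumptions.** Definition 1 keeps only the functional part of the notion of independent influences. Zheng et al. (2022) also associate that notion with uncorrelated Jacobian columns, and they regularize the estimator to be conformal. We impose neither condition, and our results do not concern the Möbius mixtures in their experiments. Full support is also used in the proof, so other supports may allow further moves.

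**Conclusion.** Independent influences and a factorizable determinant define an infinite-dimensional extension of linear ICA whose indeterminacies can be listed completely. As in the linear case, they are generated by transformations of two sources. Our results are at the population level. Estimation from finite samples remains open, as does the classification without the determinant constraint.

## References

- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.
- B. Conrad. *Grothendieck Duality and Base Change*. Springer, 2000.
- A. Ghassami, A. Yang, N. Kiyavash, K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.
- L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.
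- P. Griffiths. Variations on a theorem of Abel. *Invent. Math.*, 35, 1976.
- Y. Gyotoku. The independence-preserving property and planar web geometry. arXiv:2607.20646, 2026.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 12, 1999.
- A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
- J. Little. Translation manifolds and the converse of Abel's theorem. *Compositio Math.*, 49, 1983.
- E. Lukacs. A characterization of the gamma distribution. *Ann. Math. Statist.*, 26, 1955.
- S. Matthes, Z. Han, H. Shen. Mechanistic independence: a principle for identifiable disentangled representations. *ICLR*, 2026.
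- J. V. Pereira, L. Pirio. *An Invitation to Web Geometry*. Springer, 2015. arXiv:1107.0595.
- C. Sabot, L. Tournier. Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment. *Ann. Inst. H. Poincaré Probab. Statist.*, 47, 2011.
- K. Zhang, A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
- Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*, 2022.
- Y. Zheng, K. Zhang. Generalizing nonlinear ICA beyond structural sparsity. *NeurIPS*, 2023.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Form (2) is admissible, and trivial transformations preserve admissibility.

Conversely, the $y_i$ are smooth and nowhere zero. Replace $s_i$ by $\int_0^{s_i}y_i$, which ranges over an open interval $I_i\ni0$. The determinant is now constant.

Put $W=J_f(0)^{-1}J_f(s)-I$. Its $i$th column depends only on $s_i$ and vanishes at $s_i=0$. Setting the sources outside a set $S$ to zero gives $\det(I+W_{SS})=1$. By induction on $|S|$, all principal minors of $W$ vanish identically.

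Draw an arrow $i\to k$ when $W_{ki}\not\equiv0$. If a shortest directed cycle had vertex set $S$, then $\det W_{SS}$ would be, up to sign, the product of the entries along the cycle. These are nonzero functions of different variables, so their product is not identically zero. Hence there is no cycle, and a topological order gives (2).

Since $f$ is onto, (2) gives $I_1=\mathbb R$, then $I_2=\mathbb R$, and so on. ∎

### A.2 Proof of Theorem 1

Sufficiency was shown after Definition 4. For necessity, Lemmas 1–3 analyze the problem locally, Lemma 4 constructs the moves, and Lemma 5 passes from local to global.

A *double chart* near $x^0\in\mathbb R^n$ consists of a smooth function $\psi$ and two coordinate systems $s,t$ such that, up to additive constants,

$$(x,\psi(x))=\sum_i\Gamma_i(s_i)=\sum_j\Delta_j(t_j). \tag{5}$$

We call the $\Gamma_i$ *true* and the $\Delta_j$ *estimated*, and write $\gamma_i,\delta_j$ for their first $n$ coordinates. By (3), two admissible models with the same distribution give a double chart with $\psi=\log p$.

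Let $T=\partial s/\partial t$, so that $\Delta_j'=\sum_iT_{ij}\Gamma_i'$. The *graph of $T$* at a point is the bipartite graph of its nonzero entries. Let $\Theta=(-\nabla\psi,1)$, viewed as a linear form. Differentiating (5) gives $\Theta(\Gamma_i')=\Theta(\Delta_j')=0$ and

$$\nabla^2\psi=\sum_i\kappa_i\,ds_i^2=\sum_j\hat\kappa_j\,dt_j^2,\qquad \kappa_i=\Theta(\Gamma_i''),\quad\hat\kappa_j=\Theta(\Delta_j''). \tag{6}$$

Let $\Omega$ be the set where $\nabla^2\psi$ is invertible. The chart is *irreducible at $x^0$* if $n\ge2$, $x^0\in\Omega$, and the graph of $T(x^0)$ is connected.

**Lemma 1.**

*(a) If $\gamma_i'\parallel\delta_j'$ at a point of $\Omega$, then $\{i,j\}$ is a component of the graph of $T$ there.*

*(b) Near a point of irreducibility, every smooth function additive in both $s$ and $t$ is an affine function of $(x,\psi)$.*

*(c) For an admissible model and $\psi=\log p$, the sets $U_i=\{s_i:\Gamma_i''\ne0\}$ are nonempty, and $\Omega$ is a dense subset of $\prod_iU_i$.*

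*Proof.* (a) The only nonzero entry in column $j$ is $T_{ij}$. For $l\neq j$, we have $0=\nabla^2\psi(\delta_j',\delta_l')=T_{ij}\kappa_iT_{il}$, so $T_{il}=0$.

(b) As in (6), the Hessian of such a function $\varphi$ is diagonal in both frames. So all $\gamma_i'$ and $\delta_j'$ are eigenvectors of $(\nabla^2\psi)^{-1}\nabla^2\varphi$. Their eigenvalues agree when $T_{ij}\ne0$, and connectedness gives $\nabla^2\varphi=\mu\nabla^2\psi$. Applying $d$ to $d(\partial_k\varphi)=\mu\,d(\partial_k\psi)$ gives $d\mu\wedge d(\partial_k\psi)=0$ for all $k$. The $n\ge2$ forms $d(\partial_k\psi)$ are independent, so $\mu$ is constant.

(c) A log-density on $\mathbb R$ is not affine, so $U_i\ne\emptyset$. By (6), $\Omega\subset\prod_i U_i$. In the coordinates $z$ of (2), write $\Theta=(\theta,1)$. Then

$$\theta_i=-\ell_i'-\sum_{k>i}\theta_k\phi_{ki}',\qquad \kappa_i=\ell_i''+\sum_{k>i}\theta_k\phi_{ki}''=-\frac{\partial\theta_i}{\partial s_i},$$

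and both depend only on $s_i,\dots,s_n$. Take a box in $\prod_i U_i$ on which $\kappa_k\ne0$ for all $k>i$. On it, $(\theta_k)_{k>i}$ fills an open set, and for fixed $s_i$, $\kappa_i$ is a nonzero affine function of this vector. So $\kappa_i\ne0$ on a smaller box. Descending induction on $i$ finishes the proof. ∎

**Classical facts.** Let $C\subset\mathbb{CP}^n$ be a reduced algebraic curve, possibly reducible. Its dualizing sheaf $\mathcal K$ consists of the meromorphic forms $\eta$ on the normalization with the following property: at each $Z\in C$ and for each holomorphic germ $g$ at $Z$, the residues of $g\eta$ on the branches through $Z$ sum to zero (Conrad, 2000, §5.2). In particular, $\mathcal K_Z$ contains every tuple of forms with at most simple poles and zero residue sum. Global sections of $\mathcal K$ are called *abelian differentials*. Duality and Riemann–Roch give

$$h^1(\mathcal K)\ge1,\qquad\chi(\mathcal K)=-\chi(\mathcal O_C),\qquad\chi(\mathcal O_C(1))=\deg C+\chi(\mathcal O_C). \tag{7}$$

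We also use Abel's theorem and its converse (Griffiths, 1976; Pereira and Pirio, 2015, §§3.2, 4.1).

> Let $d$ germs of holomorphic curves in $\mathbb{CP}^n$ meet a hyperplane transversally at distinct points. The *trace* of a tuple of holomorphic one-forms on the germs is the sum of their pullbacks, by the intersection maps, to the space of nearby hyperplanes. If some tuple with no identically zero entry has zero trace, then the germs lie on a reduced curve $C$ of degree $d$. The tuples with zero trace are then exactly the restrictions of the abelian differentials of $C$.

**Lemma 2.** *Near a point of irreducibility, the curves in (5) are analytic arcs. The $2n$ germs $[\Gamma_i']$ and $[\Delta_j']$ lie on a reduced curve $C$ of degree $2n$. There is a rational $\mathbb C^{n+1}$-valued form $\omega$ on $C$, equal to $d\Gamma_i$ on true germs and to $-d\Delta_j$ on estimated germs, with the following properties.*

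*(a) The abelian differentials are exactly the $\Xi(\omega)$, for linear forms $\Xi$.*

*(b) The form $\omega$ has no zeros on the normalization and no poles at smooth points.*

*(c) At a point with several branches, $\omega$ has a pole on every branch. If all these poles are simple, there are exactly two branches, with opposite residues.*

*Proof.* By (6) and Lemma 1(a), the germs meet the hyperplane $\Theta^0=\Theta(x^0)$ transversally at distinct points. The map $x\mapsto[\Theta(x)]$ is a local diffeomorphism. List the curves $\Gamma_i,-\Delta_j$ as $c_1,\dots,c_{2n}$, and define $\sigma_k(\Theta)$ by $\Theta(c_k'(\sigma_k))=0$. Then (5) says that $\sum_kc_k(\sigma_k(\Theta))$ is constant.

*Analyticity.* We use Darboux's moment argument. Choose generic real linear forms $\Xi_0,\Xi_1$, and put

$$\Theta=\Theta^0+\beta\Xi_0+\alpha\Xi_1,\qquad\rho_k=\frac{\Xi_1(c_k')}{\Xi_0(c_k')},\qquad w_k=\Xi_0(c_k')\,\partial_\beta\sigma_k,\qquad m_e=\sum_kw_k\rho_k^e.$$

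The $\rho_k$ are distinct, the $w_k$ are nonzero, and $\partial_\alpha\sigma_k=\rho_k\partial_\beta\sigma_k$. So $m_e$ and $m_{e+1}$ are the $\beta$- and $\alpha$-derivatives of $\sum_k\int^{\sigma_k}\rho_k^e\,\Xi_0(dc_k)$. Hence $\partial_\beta m_{e+1}=\partial_\alpha m_e$. Since $m_0=0$, each $m_e$ is a polynomial in $\beta$.

The map $(w,\rho)\mapsto(m_0,\dots,m_{4n-1})$ has an invertible Jacobian, by the confluent Vandermonde determinant. At $\alpha=0$, the functions $w_k\rho_k=\partial_\beta\Xi_1(c_k)$ are therefore analytic in $\beta$. Letting $\Xi_1$ run over a generic basis shows that each $c_k$ is analytic in the regular parameter $\beta$.

*Part (a).* The tuples $(\Xi(dc_k))_k$ have zero trace, so the converse of Abel's theorem gives $C$ and $\omega$. Integrating any tuple of zero trace gives a function additive in both $s$ and $t$. Apply Lemma 1(b) to its real and imaginary parts.

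*Parts (b) and (c).* At each point of $C$, the value of $\omega$ is proportional to the vector representing that point. So $\Xi\mapsto\Xi(\omega)$ defines an injective sheaf map $\mathcal O_C(1)\to\mathcal K$. By (a), $h^0(\mathcal K)\le n+1$. By (7), the cokernel has length

$$\chi(\mathcal K)-\chi(\mathcal O_C(1))=2\chi(\mathcal K)-2n\le0.$$

Thus $\Xi(\omega)$ generates $\mathcal K_Z$ whenever $\Xi(Z)\ne0$. Every tuple with at most simple poles and zero residue sum is a holomorphic multiple of this generator. This excludes zeros and forces a pole on every branch when there are several. If the poles are simple, the space of zero-sum residue vectors must be one-dimensional, so there are two branches. The remaining assertions follow from the definition of $\mathcal K$. ∎

**Lemma 3.** *In Lemma 2, suppose that both $s\mapsto x$ and $t\mapsto x$ have the form (2). Then each component of $C$ is a line containing one germ, or a conic containing one true and one estimated germ. In a real parametrization $P(u)$ of a component of degree $e$,*

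$$\omega=\frac{P\,du}{R},\qquad\Gamma_i'=\frac Pq,\quad ds_i=\frac{q\,du}R,\qquad\Delta_j'=\frac P{\hat q},\quad dt_j=-\frac{\hat q\,du}R, \tag{8}$$

*where $q,\hat q$ are binary forms of degree $e$ and $R$ has degree $e+2$. On a line, $q$ (or $\hat q$) divides $R$. On a conic, $R$ is proportional to $q\hat q$. In particular, each $\Gamma_i'$ and $\Delta_j'$ is the germ of a function meromorphic on $\mathbb R$.*

*Proof.* A component of degree $e$ contains exactly $e$ germs, and they all have the same linear span. In the coordinates of (2), the $i$th entry of $\Gamma_i'$ is $1$, while the $i$th entry of $\Gamma_k'$ is $0$ for $k>i$. So two true germs have different spans, and likewise two estimated germs. This proves the first claim.

Each component contains a real arc, so it has a real parametrization. Since $\omega$ has no zeros, it has the form in (8). Take $q$ to be the $z_i$-coordinate of $P$, and define $\hat q$ similarly.

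The determinant of $T$ is constant, so (6) gives

$$\prod_i\kappa_i\Big/\prod_j\hat\kappa_j=\text{const}. \tag{9}$$

We regard (9) as an identity in $\Theta$. Here $\kappa_i=R(u)\,\Theta(P'(u))/q(u)^2$, evaluated at the relevant root of $\Theta(P(u))=0$. The same formula, with $\hat q$ and a minus sign, gives $\hat\kappa_j$. Choose coordinates in which $\infty$ is not a zero of $R$, $q$ or $\hat q$.

On a conic, let $u,v$ be the two roots. Then $\Theta(P'(u))=-\Theta(P'(v))$, so

$$\frac{\kappa_i}{\hat\kappa_j}=\frac{R(u)\,\hat q(v)^2}{q(u)^2\,R(v)}.$$

Different conics have different irreducible discriminant hypersurfaces in $\Theta$-space. Continuing (9) around a generic point of one of them exchanges $u$ and $v$ for that conic and leaves all other factors unchanged. The displayed ratio is therefore symmetric in $u,v$. This says that $(R/(q\hat q))^2$ takes the same value at $u$ and at $v$. As $(u,v)$ fills an open set, $R$ is proportional to $q\hat q$.

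Substituting back, and using that $\Theta(P(w))$ is proportional to $(w-u)(w-v)$, the conic contributes to (9) a constant multiple of

$$\prod_{\hat q(w)=0}\Theta(P(w))\Big/\prod_{q(w)=0}\Theta(P(w)).$$

On a true line, let $w_0$ be the zero of $q$. Solving the linear equation for $u$ shows that $\kappa_i$ is a constant multiple of

$$\prod_{R(w)=0}\Theta(P(w))\Big/\Theta(P(w_0))^2.$$

Estimated lines are analogous. So each component contributes only linear factors $\Theta(Z)$ with $Z$ on that component. If $R(w_0)\ne0$, then by Lemma 2(c) the point $P(w_0)$ lies on no other component, and its factor cannot cancel in (9). Hence $q$ divides $R$, and similarly for $\hat q$.

In every case $du/ds_i=R/q$ has degree at most two. Solutions of such a Riccati equation are meromorphic on $\mathbb R$, and the same holds for $t_j$. ∎

**Lemma 4.** *Suppose two real-analytic admissible models have the same distribution, and their chart is irreducible at some $x^0$. Then $\mathbb E\,e^{\varepsilon|\Gamma_i(s_i)|}<\infty$ for all $i$ and some $\varepsilon>0$, and one of the following holds.*

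*(a) Both models are affine with Gaussian sources.*

*(b) At most $n-1$ moves of the true model produce a source equal to some $t_j$, with lifted curve $\Delta_j$ up to a constant.*

*Proof.* **Step 1: real arcs.** By analyticity, (8) holds for all real $s_i$. So $u(s_i)$ is a complete trajectory of the vector field $(R/q)\partial_u$ on $\mathbb{RP}^1$, and it avoids the zeros of $q$. If $R/q$ had no real zero, then $\ell_i'$ would be periodic and $e^{\ell_i}$ would not be integrable. The trajectory is therefore an open arc without poles of $\omega$, whose ends are the zeros of $R/q$. The same holds for estimated sources.

On a line there are three possibilities.

- A *Gaussian line*: the two ends coincide. The zero of $q$ must be that point, so $\omega$ has a triple pole and the lifted curve is quadratic.
- A *gamma line*: one end is a double pole and the other is a simple pole.
- A *beta line*: there are three simple poles, two of which are the ends.

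On a conic, the true and estimated arcs are components of the complement of the poles in $\mathbb{RP}^1$. If they were equal, $q$ and $\hat q$ would be proportional. Then $s_i$ and $t_j$ would be affinely related parameters on that arc, with $d\Delta_j=-d\Gamma_i$. Both $e^{\ell_i}$ and $e^{-\ell_i}$ would be integrable on $\mathbb R$, which is impossible. So the arcs are disjoint, and each has two distinct ends. A shared end is a double pole, and the other ends are simple poles.

For every source not on a Gaussian line, its differential $ds_i$ or $dt_j$ has exactly two poles. They are simple and lie at the ends of its arc.

**Step 2: multiple poles.** Let $O=(0,\dots,0,1)$. By (2), the point $[O]$ lies on the line of the last true source and on the line of the last estimated source. So $\omega$ has poles there. We use the following observation.

> (∗) Suppose a nonzero abelian differential $\eta$ is not a nonzero constant multiple of $ds_i$ on any true germ. Then $\eta$ has the same pole orders at $[O]$ as $\omega$.

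Indeed, $\eta=\Xi(\omega)$ by Lemma 2(a), and it suffices to show $\Xi(O)\ne0$. Otherwise, in the coordinates of (2), take the largest $i$ with $\Xi(e_i)\ne0$. Then $\Xi(d\Gamma_i)=\Xi(e_i)\,ds_i$, a contradiction.

Suppose $\omega$ has a multiple pole at $Z$. Take the principal parts of a generator of $\mathcal K_Z$ and delete their residues. The result is still in $\mathcal K_Z$, because the deleted residues sum to zero. On each component through $Z$, it extends to a rational form with no other pole. Extend it by zero on the remaining components.

This abelian differential has no residues, and on a Gaussian line it is zero or has a triple pole. So it satisfies the hypothesis of (∗). It follows that $Z=[O]$ and that every pole at $[O]$ is multiple. In particular, the two arcs of a conic share at most one end.

Suppose there is a Gaussian line, and let $\Xi(O)=0$. At $[O]$, the form $\Xi(\omega)$ has no residue on Gaussian lines and at most simple poles on the other branches. Its part on the other branches thus lies in $\mathcal K_{[O]}$, and so does its Gaussian part. Gaussian lines meet other components only at $[O]$, so the Gaussian part is an abelian differential. Abel's theorem, applied for all such $\Xi$, gives

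$$\sum_{i\text{ Gaussian}}\gamma_i'\,ds_i=\sum_{j\text{ Gaussian}}\delta_j'\,dt_j.$$

The same identity then holds for the remaining sources, so $T$ is block diagonal. By irreducibility, all components are Gaussian lines. Their poles are at $[O]$, so all $\gamma_i''$ and $\delta_j''$ vanish. This is case (a). From now on, assume there is no Gaussian line.

**Step 3: an acyclic network.** Call a vector *positive* if its last coordinate is positive. At a simple end of a true arc, with residue $N$ and local coordinate $w$, we have $\Gamma_i=N\log|w|+O(1)$. Integrability forces $N$ to be positive. At a simple end of an estimated arc, the residue is negative. The third residue of a beta line is minus the sum of the other two.

Call a simple pole an *exit* or an *entry* according as its residue is positive or negative. Label it by the positive one of the two vectors $\pm$(residue). Up to constants and affine changes of the source, the lifted curves on gamma and beta lines are

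$$G(N)=Ns-e^sO,\qquad B(N_1,N_2)=N_1s-(N_1+N_2)\log(1+e^s),$$

where the arguments are the labels of the simple ends. Replacing $s$ by $-s$ exchanges the arguments of $B$.

On a conic with a double pole, let $N$ label the exit and $M$ the entry. Put the arcs at $(0,\infty)$ and $(-\infty,-1)$, and parametrize them by $u=X$ and $u=-1-Y$. For some $\lambda>0$,

$$\Gamma_i=N\log X-M\log(1+X)-\lambda XO,\qquad\Delta_j=M\log Y-N\log(1+Y)-\lambda YO.$$

On a conic with four simple poles, put the true arc at $(0,\infty)$, with exits $N_1$ at $0$ and $N_2$ at $\infty$. Put the entries $M_1,M_2$ at $-1,-1/\lambda$, where $0<\lambda\ne1$. The residue theorem gives $N_1+N_2=M_1+M_2$. Parametrizing the arcs by $u=X$ and $u=-(1+\lambda Y)/(\lambda+\lambda Y)$ gives

$$\begin{aligned}\Gamma_i&=N_1\log X-M_1\log(1+X)-M_2\log(1+\lambda X),\\ \Delta_j&=M_2\log Y-N_2\log(1+Y)-N_1\log(1+\lambda Y).\end{aligned}$$

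In both cases $X=e^{s_i}$ and $Y=e^{t_j}$. For all these curves, and in case (a), we have $|\Gamma_i|=O(|\ell_i|)$ and $\ell_i\le-c|s_i|$ at infinity. This proves the moment bound.

By Lemma 2(c), each singular point other than $[O]$ joins an exit of one component to an entry of another, with the same label. Regard it as a directed edge between these components.

This network is acyclic. Given a simple directed cycle, put on each of its components the form with residue $+1$ at the exit used and $-1$ at the entry used. Put zero on the other components. The result is an abelian differential with no pole at $[O]$. It is nowhere a nonzero multiple of $ds_i$, because an entry is never an end of a true arc. This contradicts (∗).

If the poles at $[O]$ are simple, its only branches are the two lines named in Step 2. On them $[O]$ is the zero of $q$ or $\hat q$, so both are beta lines with third pole $[O]$. Thus every simple end of an arc belongs to an edge.

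**Step 4: the moves.** Each row of the following table is a move, as substitution in Definition 3 confirms. The last two rows use the conic curves of Step 3.

| | Affine function of $H$ | In $(s_1,s_2)$ | In $(t_1,t_2)$ |
|---|---|---|---|
| 1 | $(N_1+N_2)\log X+N_2\log Y-(X+XY)O$ | $G(N_1)+G(N_2)$ | $B(N_2,N_1)+G(N_1+N_2)$ |
| 2 | $N_1\log X+N_3\log Y-(N_1+N_2+N_3)\log(1+X+Y)$ | $B(N_1,N_2)+B(N_3,N_1+N_2)$ | $B(N_3,N_2)+B(N_1,N_2+N_3)$ |
| 3 | $N\log X+M\log Y-\lambda(X+Y+XY)O$ | $\Gamma_i+G(M)$ | $\Delta_j+G(N)$ |
| 4 | $N_1\log X+M_2\log Y-(M_1+M_2)\log(1+X+Y+\lambda XY)$ | $\Gamma_i+B(M_2,M_1)$ | $\Delta_j+B(N_1,N_2)$ |

Among the components containing an estimated germ, let $D$ be the first in a topological order, and let $\Delta_j$ be its estimated curve. All ancestors of $D$ are true lines. From each entry of $D$ there is a unique backward path. It passes through beta lines and stops at a gamma line or at the true beta line with entry $[O]$.

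*If $D$ has one entry $M$*, then $D$ has a double pole, so the path stops at a gamma line. Say the path contains $k$ lines. Starting from the gamma line, apply row 1 backwards $k-1$ times. This produces a source with curve $G(M)$.

*If $D$ has two entries $M_1,M_2$*, follow both paths until they first meet at a beta line or stop at different lines. In the latter case, both stopping lines are gamma lines, by Step 2. Say $k$ lines are used in all. If there are two gamma lines, row 1 turns them into a beta curve carrying the first labels of the two paths, and a gamma curve that we set aside.

Now suppose the top beta curve is $B(N_3,N_1+N_2)$, and one path continues through $B(N_1,N_2)$ along $N_2$. Row 2 produces the new top curve $B(N_3,N_2)$ and another curve that we set aside. After $k-1$ moves in all, we obtain $B(M_1,M_2)$.

If $D$ is a line, the curve just obtained is $\Delta_j$, and $k\le n$. If $D$ is a conic, its true source has not been used, so $k\le n-1$. One further move, from row 3 or row 4, then produces $\Delta_j$. In both cases we use at most $n-1$ moves.

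Let $s'$ be the new source with curve $\Delta_j$. For $x$ near $x^0$, the hyperplane $\Theta(x)$ meets the estimated arc of $D$ in exactly one point. Both $[\Delta_j'(s'(x))]$ and $[\Delta_j'(t_j(x))]$ are that point. Hence $s'=t_j$ near $x^0$, and everywhere by analyticity. ∎

We return to two smooth admissible models with the same distribution. A *block* is a component $(S,\hat S)$ of the graph of $T$, with $r=|S|=|\hat S|\ge2$, at a point $x^0\in\Omega$ near which the zero pattern of $T$ is constant. Points with locally constant zero pattern are dense in $\Omega$.

Given a block, shift the sources so that $s=t=0$ at $x^0$. The vectors $\Gamma_k'(0)$, $k\notin S$, have the same span as the vectors $\Delta_l'(0)$, $l\notin\hat S$. Let $\pi:\mathbb R^n\to\mathbb R^r$ be a linear map whose kernel is spanned by the $\gamma_k'(0)$, $k\notin S$. By Proposition 1, the maps $s_S\mapsto\pi f(s_S,0)$ and $t_{\hat S}\mapsto\pi\hat f(t_{\hat S},0)$ define two admissible models with $r$ sources. We call them the *reduced models*.

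**Lemma 5.**

*(a) The reduced models of a block are analytic and have the same distribution. Up to constants, the lifted curves of the block are the images of the reduced lifted curves under a single linear map. Moreover, $h$ is the product of a diffeomorphism $s_S\mapsto t_{\hat S}$ and a diffeomorphism of the remaining sources.*

*(b) If there is no block, then $h$ is trivial.*

*Proof.* (a) On $\mathcal M=\{s_k=0,\ k\notin S\}$, use the coordinates $y=\pi x$ and the function $\psi=\Theta^0(x,\log p)$, where $\Theta^0=\Theta(x^0)$. Call a point of $\mathcal M$ *regular* if the following hold near it in $\mathcal M$:

1. $t_l=0$ for all $l\notin\hat S$.
2. Each $\Gamma_i'$, $i\in S$, and each $\Delta_j'$, $j\in\hat S$, agrees with a function meromorphic on $\mathbb R$.

Where condition 1 holds, $s_S$ and $t_{\hat S}$ form a double chart for $\psi$. If that chart is irreducible, Lemma 1(b) makes $(x,\log p)$ an affine function of $(y,\psi)$, and Lemma 3 then gives condition 2. At $x^0$ the Hessian of $\psi$ is $\sum_{i\in S}\kappa_i\,ds_i^2$, so $x^0$ is regular. Let $\mathcal U$ be the component of the open set of regular points containing $x^0$. We show that any boundary point $x^*$ of $\mathcal U$ is regular, so that $\mathcal U=\mathcal M$.

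On $\mathcal U$, each derivative in condition 2 is given by a single meromorphic function. By continuity, that function has no pole at the parameter value of $x^*$. Also, $t_{\hat S}$ is determined from $s_S$ by an analytic equation with invertible Jacobian. So any polynomial in the first two derivatives of the block's curves is analytic on $\mathcal U$, and near $x^*$ it agrees on $\mathcal U$ with a germ analytic at $x^*$. This gives:

> (∗∗) A smooth function on $\mathcal M$ that equals such a polynomial on $\mathcal U$, and is nonzero at $x^0$, has a nonzero Taylor series at $x^*$.

Since the Jacobian determinants are constant, the entries of $\Theta$, of $T$ and of $\nabla_y^2\psi$ are such polynomials on $\mathcal U$.

On all of $\mathcal M$, the form $\Theta$ annihilates $\Gamma_k'(0)$ for $k\notin S$, hence also $\Delta_l'(0)$ for $l\notin\hat S$. Therefore

$$0=\Theta\big(\Delta_l'(t_l)-\Delta_l'(0)\big)=t_l\cdot\Theta\Big(\int_0^1\Delta_l''(\tau t_l)\,d\tau\Big).$$

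On $\mathcal U$, the second factor equals $\Theta(\Delta_l''(0))$, whose value at $x^0$ is $\hat\kappa_l\ne0$. By (∗∗), this factor is nonzero on a dense subset of a neighborhood of $x^*$. So condition 1 holds near $x^*$.

Next apply (∗∗) to the product of $\det\nabla_y^2\psi$ and the entries of $T_{S\hat S}$ that are nonzero at $x^0$. On a short generic segment through $x^*$, this product vanishes at most at $x^*$, and all the block's $s_i$ and $t_j$ are strictly monotone. All other points of the segment are thus regular. So each derivative in condition 2 agrees with a meromorphic function on each side of its parameter value at $x^*$. By smoothness, the two functions are regular there and have the same Taylor series, so they coincide. Hence $x^*$ is regular.

It follows that the reduced models are analytic and that both have density proportional to $p|_{\mathcal M}$. The affine dependence of $(x,\log p)$ on $(y,\psi)$ extends to all of $\mathcal M$ by analyticity. The coefficient of $\psi$ in $\log p$ is nonzero, because $p|_{\mathcal M}$ is integrable in $y$. So the reduced models are irreducible at $\pi x^0$, and $(x,\log p)$ is affine in $(y,\log p)$ on $\mathcal M$. This gives the required linear map.

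We now have a diffeomorphism $s_S\mapsto t_{\hat S}$ that carries one source law to the other and satisfies $\sum_{i\in S}\gamma_i=\sum_{j\in\hat S}\delta_j+c$. By Lemma 4, the characteristic function of this random vector is analytic, hence nonzero on a dense set. Cancelling it from the characteristic function of $x$ shows that $\sum_{k\notin S}\gamma_k(s_k)+c$ and $\sum_{l\notin\hat S}\delta_l(t_l)$ have the same law. The images of these two maps are closed, so each equals the support of that law. Adding the two identities and using the injectivity of $\hat f$ gives the product form of $h$.

(b) If there is no block, $T$ is a monomial matrix on $\overline\Omega$. By Lemma 1(c), $\overline\Omega$ equals $\prod_i\overline{U_i}$ in the coordinates $s$, and equals the analogous set $\prod_j\overline{\hat U_j}$ in the coordinates $t$.

Fix $x^0\in\Omega$ and $i$, and choose $j$ with $\gamma_i'\parallel\delta_j'$ at $x^0$. Vary $s_i$ alone. Let $I\subset\mathbb R$ be the set of values at which $\gamma_i'\parallel\delta_j'$ and $t_l=t_l^0$ for all $l\ne j$. It is closed and nonempty.

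On a small interval around a point of $I$, we have $T_{ij}\ne0$ and $t_l\in\hat U_l$ for $l\ne j$. At points of this interval in $\overline\Omega$, we get $\gamma_i'\wedge\delta_j'=0$. At its other points, $s_i\notin\overline{U_i}$ and $t_j\notin\overline{\hat U_j}$, so both vectors are locally constant. Thus the continuous function $\gamma_i'\wedge\delta_j'$ is locally constant wherever it is nonzero. It vanishes at one point, so it vanishes on the whole interval. Then only $t_j$ varies there, which shows that $I$ is open.

Hence $I=\mathbb R$, and $\gamma_i(s_i)-\gamma_i(s_i^0)=\delta_j(h_i(s_i))-\delta_j(t_j^0)$ for some function $h_i$. Summing over $i$ and using the injectivity of $\hat f$ shows that $h$ is trivial. ∎

**Completion of the proof.** We argue by induction on $n$. The case $n=1$ is immediate.

Suppose there is a block of size $r<n$. Its reduced models are joined by at most $\binom r2$ moves. By Lemma 5(a), each of these is a move of the full model, since the linear relation between full and reduced curves persists after a move. These moves make $h$ trivial on the block and leave the rest of $h$ unchanged. We repeat with further blocks, which are disjoint from those already treated, and finish with Lemma 5(b). The total is at most $\sum\binom r2\le\binom n2$.

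Suppose instead that there is a block of size $n$. By Lemma 5(a), Lemma 4 applies. In case (a), the standardized sources differ by an orthogonal matrix, which is a product of sign changes and at most $\binom n2$ plane rotations. In case (b), at most $n-1$ moves produce a source that belongs to no block, by Lemma 1(a). The previous paragraph then uses at most $\binom{n-1}2$ further moves, for a total of at most $\binom n2$.

For sharpness, take $x=s\sim\mathcal N(0,I)$. Every move is a plane rotation in standardized coordinates. Products of fewer than $\binom n2$ plane rotations, together with signed permutations, form a null set in the $\binom n2$-dimensional orthogonal group. ∎

### A.3 Proofs of Corollaries 1 and 2

*Corollary 1.* A move is a nontrivial transformation, so an exceptional pair prevents identifiability. If there is no exceptional pair, no first move exists, and Theorem 1 makes $h$ trivial.

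By Definition 3, the log-density of any source involved in a move lies, after an affine change, in one of the three listed spans. Any other source is untouched by every sequence of moves. Finally, a component-wise map with constant determinant is affine. ∎

*Corollary 2.* In a move of gamma or beta type, each log-density is asymptotically linear at one end.

(a) In every admissible model for $x$, independence implies that each $\gamma_i(s_i)$ has all exponential moments. By (2), so does $s_i$. Only rotations are therefore possible, and they involve Gaussian sources with $\gamma_i$ of degree at most two. A nonzero quadratic term would make some exponential moment infinite.

(b) Only a rotation can involve Gaussian sources. By Definition 4, a standardized pair is exceptional exactly when the two lifted curves have the same constant second derivative. ∎

### A.4 Proof of Proposition 2

Regard (4) as a linear map of the six log-weights. It is onto $\mathbb R^3$, and its kernel consists of the changes $w_{ij}\mapsto c\,w_{ij}d_i/d_j$. By the Perron–Frobenius theorem, each class of positive weights modulo these changes contains exactly one row-stochastic matrix and exactly one column-stochastic matrix. Both depend smoothly on the class. So (4) gives a diffeomorphism $f$ of $\mathbb R^3$ in the row logits, and another, $\hat f$, in the column logits. Both are additive, and

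$$\gamma_i=\big(e_i-\tfrac23\mathbf 1\big)\log w_{i,i+1}+e_{i-1}\log(1-w_{i,i+1}).$$

The column-stochastic representative is $\nu_iw_{ij}/\nu_j$, where $\nu$ is the stationary law. We use Sabot's lemma (Sabot and Tournier, 2011, Prop. 1). It states that if the rows are independent Dirichlet vectors, and the total parameter entering each state equals the total leaving it, then these columns are independent Dirichlet vectors with the same edge parameters. Here all parameters equal one, so the column logits are independent standard logistic variables.

The derivative of $\gamma_i$ spans the plane $2x_i+x_{i+1}=0$. The derivative of the curve of the second column spans the plane $2x_1+x_3=0$, which is none of these three planes. So $h$ is not trivial.

By cyclic symmetry, it remains to consider a transformation of $(s_1,s_2)$ that preserves additivity. It gives a second representation of the surface $\gamma_1+\gamma_2$ as a sum of two curves. At generic points, neither of $\gamma_1',\gamma_2'$ lies in the other's plane. Near such points, the surface is the graph of a function with invertible Hessian.

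If the transformation were nontrivial, its Jacobian would have at least three nonzero entries on an open set. We would then have an irreducible double chart with $n=2$. The curve $C$ of Lemma 2 would contain the lines $2x_1+x_2=0$ and $2x_2+x_3=0$, which meet at $[1:-2:4]$. By Lemma 2(c), $d\gamma_1$ would have a pole there. Its poles are $[1:-2:-2]$, $[0:0:1]$ and $[1:-2:1]$, a contradiction. ∎
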